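\documentclass[11pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\prf}{\noindent {\em Proof.} }
\newcommand{\QED}{\hfill $\square$\medskip}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\bin}{\mathrm{bin}}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\ceil}[1]{\lceil #1 \rceil}
\newcommand{\size}[1]{\| #1 \|}
\newcommand{\num}[1]{\overline{#1}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Msg}{\mathsf{Msg}}
\newcommand{\Arg}{\mathsf{Arg}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{example}[thm]{Example}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\title{\bf Natural Complexity, Asymptotic Randomness, and the Entropy of Combinatory Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
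\maketitle

\begin{abstract}
The number of integers whose Church numerals are $\beta$-convertible to a combination of at most $n$ letters $S$ and $K$ is $\gamma^{n+o(n)}$, for a constant $\gamma$. We prove that $\gamma$ is {\it asymptotically random}: its first $m$ binary digits have program-size complexity $m+O(\log m)$. In particular, $\gamma$ is transcendental and normal in every base. The same holds for every finite basis of combinators in which $S$ and $K$ are definable. We also prove an invariance theorem for these languages: the size of the smallest term for $x$, multiplied by $\log_2\gamma$, equals the program-size complexity $H(x)$ up to $O(\log^2 H(x))$. For Barker's Iota it follows that the zeta function of the natural complexity has an asymptotically random abscissa of convergence, which lies between $1/2$ and $1$. Whether these constants are (Martin-L\"of) random is left open.
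\end{abstract}

\section{Introduction}

We study the {\it entropy} of a combinatory language, such as the $SK$-calculus or Barker's Iota, and we show that it is almost as random as Chaitin's Omega number. By a combinatory language we mean the set of all combinations of finitely many closed $\lambda$-terms, called letters, from which $S$ and $K$ can be obtained. Let $\ell(x)$ be the least number of letters in a combination which is $\beta$-convertible to the Church numeral of $x$. The entropy is
\[ h=\lim_{n\to\infty}\frac1n\log_2\#\{x\mid \ell(x)\le n\}. \]
We prove that $h$ converts letters into bits with a small error,
\[ h\cdot\ell(x)=H(x)+O(\log^2H(x)), \]
where $H$ is the program-size complexity (Theorem~\ref{invariance}). Our main result is that, for {\it every} combinatory language, the string $h[m]$ of the first $m$ binary digits of $h$ satisfies
\[ H(h[m])=m+O(\log m) \]
(Theorem~\ref{main}). So $h$ and the growth constant $\gamma=2^h$ are c.e.\ and asymptotically random. They are transcendental and normal in every base, and $m+O(\log m)$ of their digits solve the Halting Problem for the programs of length at most $m$ of a universal self-delimiting machine (Corollary~\ref{consequences}).

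The randomness of Omega \cite{chaitin75} rests on a machine built to accept raw bits at no extra cost. Calude and Stay \cite{cs} asked how much randomness is left in a language that has no such device. They introduced asymptotic randomness, showed that 193 bits of Iota suffice to encode one bit of data, remarked that better encodings exist, and conjectured that the natural halting probability of Iota is asymptotically random but not random. We do not treat that conjecture. We find asymptotic randomness in another place, the best constant that can replace 193. This constant lies strictly between 1 and 2, and its reciprocal is the abscissa of convergence of a zeta function formed from their natural complexity (Example~\ref{iota}).

Earlier concrete versions of algorithmic information theory give programs direct access to data. Chaitin's LISP \cite{lisp} has quotation, so its rate is determined by counting expressions. Tromp \cite{tromp} and Stay \cite{stay} add binary input to combinators; Stay also notes that pure Iota is not a universal self-delimiting machine. Many probabilities attached to universal machines are known to be random, see \cite{barmpalias}. Random entropies can be produced by design, since Hochman and Meyerovitch \cite{hm} realise every non-negative real which is computable from above as the entropy of a two-dimensional shift of finite type. In our setting nothing is designed: the language may be the one with the two letters $S$ and $K$. For other counting problems in that language see \cite{bgz}.

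The reason for the randomness is that every way of storing information in combinators can be improved. One inserts into each program a {\it trap}, a term which interrupts the evaluation and hands control to the decoder. In a program with $L$ letters the position of the trap carries almost $\log_2 L$ new bits. A suitable trap can be computed from about $\log_2 L$ digits of $h$. If these digits were compressible, the trap would cost less than it gains, and we could store information at a rate larger than $h$.

Several tools are borrowed. The traps are the tupling terms of B\"ohm's separation technique \cite{bdpr,barendregt}. The dialogues of Section~\ref{dialogues} are an untyped, operational form of game semantics \cite{ho,laird}, and we use them as one uses protocols in communication complexity \cite{kn}. The proof of Proposition~\ref{rate} is a variant of approximate subadditivity \cite{be}. Gaining entropy by inserting a local pattern goes back to Kesten \cite{kesten}. The last section lists some open problems.

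\section{Codes and entropy}

Logarithms are in base 2. As in \cite{cs}, $\bin(x)$ is the binary expansion of the integer $x\ge1$ with its leading 1 removed; we use it to identify positive integers with strings. The length of a string $z$ is $|z|$. We fix a universal self-delimiting Turing machine $U$ and put $H(x)=\min\{|z|\mid U(z)=x\}$. Other finite objects, including $\lambda$-terms, are coded by strings.

For a real $\alpha>0$, let $\alpha[m]$ be the first $m$ digits after the point in its unending binary expansion. We always have $H(\alpha[m])\le m+O(\log m)$. The real $\alpha$ is {\it random} if $H(\alpha[m])\ge m-O(1)$, and {\it asymptotically random} \cite{cs} if $H(\alpha[m])/m\to1$, that is, if its effective Hausdorff dimension is 1. It is {\it c.e.} if it is the limit of a computable increasing sequence of rationals.

A {\it term} is an untyped $\lambda$-term. Between terms, $=$ denotes $\beta$-convertibility and $\equiv$ denotes identity. We write $S\equiv\lambda xyz.xz(yz)$, $K\equiv\lambda xy.x$, $I\equiv\lambda x.x$, and $\num{x}$ for the Church numeral of $x$. Partial computable functions are $\lambda$-definable, and Kleene's enumerator converts the numeral of the code of a closed term into that term \cite[Chapter 8]{barendregt}. Hence, for every partial computable map $\Phi$ from strings to closed terms, there is a closed term $D_\Phi$ such that
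\begin{equation}\label{kleene}
D_\Phi\,\num{z}=\Phi(z)\quad\mbox{for all } z\in\dom(\Phi).
\end{equation}

\begin{defn}
Fix $q$ closed terms, called {\it letters}. A {\it program} is a letter or an application $p_1p_2$ of two programs. Its {\it size} $\size{p}$ is the number of occurrences of letters in it. The programs form a {\it combinatory language} if $S$ and $K$ are convertible to programs. In that case every closed term $M$ is convertible to a program, and $\ell(M)$ denotes the least size of such a program. We put
\[ \ell(x)=\ell(\num{x}),\qquad N(n)=\#\{x\ge1\mid\ell(x)\le n\}. \]
\end{defn}

The letters $S,K$ give a combinatory language. So does the single letter $\iota\equiv\lambda f.fSK$ of Iota \cite{barker}. From now on a combinatory language is fixed, and all constants may depend on it and on $U$. There are at most $(4q)^n$ programs of size at most $n$.

\begin{lem}\label{crude}
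For closed terms $M$ we have $\ell(M)=O(H(M))$.
\end{lem}
\prf The numeral of a string $z$ is obtained from $\num1$ by $|z|$ applications of fixed programs for $x\mapsto2x$ and $x\mapsto2x+1$. Now use (\ref{kleene}), with $\Phi(z)$ the closed term coded by $U(z)$.
\QED

It is convenient to count programs which can be told apart, whether or not they are numerals. We reserve variables $r_0,r_1,\ldots$ and call them {\it answers}.

\begin{defn}
Let $(M_i)$ be a finite family of closed terms. A {\it test} for the family is a term $F$, all of whose free variables are answers, such that each $FM_i$ is convertible to an answer. If different indices give different answers, then $F$ is a {\it decoder} and the family is {\it separable}. A {\it code} is a separable set of programs. We denote by $\Gamma(n)$ the largest cardinality of a code whose programs have size at most $n$.
\end{defn}

No bound is placed on the size of a decoder.

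\begin{fact}\label{basic}
{\rm a)} The set of pairs consisting of a family and a decoder for it is c.e.

{\rm b)} From a separable family $(M_i)$, a decoder, and closed terms $N_i$, we can compute a closed term $G$ with $GM_i=N_i$ for all $i$.

{\rm c)} If a test divides a family into separable subfamilies, one for each answer, then the family is separable.

{\rm d)} Any finite set of numerals is separable, so $N(n)\le\Gamma(n)$.
\end{fact}
\prf Convertibility is c.e., which gives a). For b), substitute the $N_i$ for the corresponding answers in the decoder, and $I$ for its other free variables. For c), let $Q$ be the test, and choose decoders $F_r$ for the subfamilies with disjoint sets of free variables. Substitute simultaneously $F_rz$ for each answer $r$ in $Qz$, and abstract over $z$. For d), use (\ref{kleene}) to send $\num{x}$ to $\lambda z_1\ldots z_k.z_x$ for $x\le k$, and apply the result to $r_1,\ldots,r_k$.
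\QED

\begin{defn}
The {\it entropy} of the language is $h=\sup_{n\ge1}\frac1n\log\Gamma(n)$, and its {\it deficiency} at $n$ is
\[ e(n)=hn-\log\Gamma(n)\ge0. \]
\end{defn}

Theorem~\ref{invariance} will show that this is the number $h$ of the Introduction.

\begin{prop}\label{entropy}
The entropy is c.e.\ and $0<h\le\log(4q)$. Furthermore:

{\rm a)} $e(n)=o(n)$;

{\rm b)} there is an integer $c_0$ such that $\Gamma(a+b+c_0)\ge\Gamma(a)\Gamma(b)$ for all $a,b\ge1$;

{\rm c)} every code $\CC$ satisfies $\sum_{p\in\CC}2^{-h\size{p}}\le1$.
\end{prop}
\prf By Fact~\ref{basic}, a), $h$ is c.e. The upper bound comes from counting programs. The numbers $x\le2^k$ have $\ell(x)=O(k)$ by Lemma~\ref{crude}, so $h>0$.

For $k\ge2$ let $T_k\equiv\lambda x_1\ldots x_ky.yx_1\cdots x_k$. By Lemma~\ref{crude} it is convertible to a program $t_k$ of size $O(\log k)$. Each $p_i$ is recovered from $t_kp_1\cdots p_k$ by applying this term to a projection. So, by Fact~\ref{basic}, c), if each $p_i$ ranges over a code, then the programs $t_kp_1\cdots p_k$ form a code.

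The case $k=2$ gives b). We also get $\Gamma(ka+\size{t_k})\ge\Gamma(a)^k$. Since $\Gamma$ is non-decreasing, $\liminf_n\frac1n\log\Gamma(n)\ge\frac1a\log\Gamma(a)$ for every $a$, which gives a). Finally, at most $\Gamma(n+\size{t_k})\le2^{hn}k^{O(1)}$ tuples in $\CC^k$ have total size $n$, and only $O(k)$ total sizes occur. So the $k$th power of the sum in c) is bounded by a polynomial in $k$, and the sum is at most 1.
\QED

The next lemma says that the capacity of a code is available at a logarithmic price, however large its decoder may be.

\begin{lem}\label{coding}
For every partial computable map $\Phi$ from strings to closed terms there is a constant $c$ such that
\[ \ell(\Phi(z))\le n+c\log n \]
whenever $z\in\dom(\Phi)$, $n\ge2$ and $2^{|z|}\le\Gamma(n)$.
\end{lem}
\prf Given $n$ and $j$ with $2^j\le\Gamma(n)$, search for a code of $2^j$ programs of size at most $n$, together with a decoder. Label its programs $p_z$ by the strings $z$ of length $j$. Fact~\ref{basic}, b) gives a closed term $G$ with $Gp_z=D_\Phi\num{z}$ for all these $z$. This term is computed from $n$ and $j=O(n)$, so $\ell(G)=O(\log n)$ by Lemma~\ref{crude}.
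\QED

\section{Dialogues}\label{dialogues}

A {\it context} $C$ is a program in which one subprogram has been replaced by a hole. Its size is the number of letters left, and $C[M]$ is the result of putting $M$ in the hole. In this section we fix a term $F$ whose free variables are answers. A pair $(C,u)$, consisting of a context and a program, is {\it terminating} if $F\,C[u]$ is convertible to an answer. We will describe the evaluation of $F\,C[u]$ as an exchange of messages between $C$ and $u$.

A {\it weak head step} is a reduction
\[ (\lambda x.M)\,A\,A_1\cdots A_k\ \to\ M[x:=A]\,A_1\cdots A_k. \]
A term which admits no such step is an abstraction or has the form $vA_1\cdots A_k$, where $v$ is a variable. If a term is convertible to a variable $r$, then its weak head reduction is finite and ends in $r$. Indeed, its leftmost reduction ends in $r$ by the Normalisation Theorem \cite[13.2.2]{barendregt}. No earlier term of that reduction can be an abstraction or be headed by a variable, so all its steps are weak head steps.

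\begin{defn}
The {\it dialogue} of $(C,u)$ has two players, Left and Right. It uses new variables $y_0,y_1,\ldots$, called {\it names}. Each name $y$ in use belongs to one player, who keeps a term $\rho(y)$ as its value. At first only $y_0$ is in use; it belongs to Right and $\rho(y_0)\equiv u$. Left moves first, with the current term $F\,C[y_0]$.

The player to move performs weak head steps on the current term until it has the form $vA_1\cdots A_k$, and sends the {\it message} $(v,k)$. If $v$ is an answer, the dialogue ends. Otherwise the player takes the first $k$ unused names $y_b,\ldots,y_{b+k-1}$ and gives them the values $A_1,\ldots,A_k$. The other player then moves, with the current term $\rho(v)\,y_b\cdots y_{b+k-1}$.

The sequence of messages is the {\it transcript} $\tau(C,u)$.
\end{defn}

For example, let $F\equiv\lambda z.zr_0r_1$, let $C$ be the bare hole, and let $u\equiv K$. The transcript is $(y_0,2),(y_1,0),(r_0,0)$.

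By induction, every name which is free in a term kept by one player belongs to the other player. So the receiver of a message $(v,k)$ does own $v$. It follows that the terms kept by Left are determined by $C$ and the messages sent so far, and those kept by Right are determined by $u$ and these messages. Also, the names which are free in $\rho(y_a)$ have indices smaller than $a$.

\begin{lem}\label{exchange}
Let $F\,C[u]=r$, where $r$ is an answer.

{\rm a)} The dialogue of $(C,u)$ ends, and its last message is $(r,0)$. In particular, the transcript of a terminating pair can be computed.

{\rm b)} If $\tau(C',u')=\tau(C,u)$, then $F\,C[u']=r$.

{\rm c)} If $\tau(C,u)$ has only one message, then $F\,C[u']=r$ for every program $u'$.
\end{lem}
\prf The {\it unfolding} of a term is obtained by replacing names by their values until none is left; the remark on indices shows that this process stops. The first current term unfolds to $F\,C[u]$. A step made by a player induces a weak head step of the unfolding, and passing the move does not change the unfolding. Hence the players make finitely many steps in total, and the current term is never an abstraction.

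Suppose that the reply to a message $(y_a,k)$ needs no step. Then the variable in the reply is free in $\rho(y_a)$, so it is an answer or a name of index less than $a$. Thus there is no infinite run of moves without steps, and the dialogue ends. The last current term is headed by an answer and unfolds to $r$, so it is $r$. This proves a).

For b), an induction on the moves shows that the dialogue of $(C,u')$ also has the transcript $\tau(C,u)$: Left behaves as in the dialogue of $(C,u)$, and Right as in that of $(C',u')$. Unfolding this dialogue gives a reduction of $F\,C[u']$ to $r$. In c) we have $F\,C[y_0]=r$, and we substitute $u'$ for $y_0$.
\QED

Only the last message of a transcript contains an answer. So the transcripts of a finite set of terminating pairs are the leaves of a finite tree, whose nodes are their prefixes. An inner node is a {\it Left node} or a {\it Right node} according to who moves next. We now show that each move can be observed from inside the $\lambda$-calculus, using only the data of the player who makes it.

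\begin{lem}\label{trap}
From $F$ and a finite set $\PP$ of terminating pairs we can compute a closed term $X$, the {\rm trap} for $\PP$, with the following properties.

{\rm a)} There are distinct answers $r_\mu$, one for each message $\mu$ that occurs, and terms $Q_\nu$, one for each inner node $\nu$, whose free variables are answers, such that the following holds. If $(C,u)\in\PP$ and $\tau(C,u)$ begins with $\nu\mu$, then
\[
\begin{array}{ll}
Q_\nu\,C[Xw]=r_\mu\ \mbox{ for every closed term } w, & \mbox{if $\nu$ is a Left node},\\[.5ex]
Q_\nu\,u=r_\mu, & \mbox{if $\nu$ is a Right node}.
\end{array}
\]

{\rm b)} There is a closed term $W$ such that $W\,C[Xw]=w$ for every closed term $w$ and every $(C,u)\in\PP$ whose transcript has more than one message.
\end{lem}
\prf Choose distinct variables $v_0\equiv y_0,v_1,\ldots,v_B$ which include the free variables of $F$ and all names used in the dialogues of $\PP$. Take $B\ge1$ so large that $k<B$ for every message $(v,k)$ in these dialogues. For $0\le a\le B$ put
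\[ \pi_a\equiv\lambda x_0\ldots x_B.x_a,\qquad X_a\equiv\lambda z_1\ldots z_Bf.f\,\pi_a\,z_1\cdots z_B,\qquad X\equiv X_0. \]
For $0\le k\le B$ and arbitrary terms $A_i,R_i$ we have
\[ X_aA_1\cdots A_k\,R_B\cdots R_0=R_k\,\pi_a\,A_1\cdots A_k\,R_B\cdots R_{k+1}R_{k-1}\cdots R_0, \]
where $k+B$ arguments follow $\pi_a$. We make two choices of the terms $R_k$. The first is $R_k\equiv\lambda tz_1\ldots z_{k+B}.t\,r_{0,k}\cdots r_{B,k}$, where the $r_{a,k}$ are distinct answers. The second, for a fixed $i$ with $1\le i\le B$, is $R_k\equiv\lambda tz_1\ldots z_{k+B}.z_i$. The corresponding terms $\lambda z.zR_B\cdots R_0$ will be called $\Msg$ and $\Arg_i$. The terms $\Arg_i$ are closed, and
\begin{equation}\label{read}
\Msg\,(X_aA_1\cdots A_k)=r_{a,k},\qquad \Arg_i\,(X_aA_1\cdots A_k)=A_i\quad(i\le k).
\end{equation}

Given a closed term $w$, let $M^\theta$ be the result of substituting in $M$ the term $Xw$ for $v_0$ and $X_a$ for $v_a$, $a\ge1$. Call $C[Xw]$ the {\it input} of Left and $u$ the {\it input} of Right. We claim that at each inner node $\nu$, for the current term and for the value of each name in use, there is a closed term $P$ such that
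\[ P\,(\mbox{input of the player who keeps } M)=M^\theta, \]
where $M$ is the term in question. The same $P$ works for all $w$ and all pairs in $\PP$ whose transcript begins with $\nu$.

At the root take $P\equiv F^\theta$ for the current term and $P\equiv I$ for $\rho(y_0)$. Note that $F^\theta$ does not depend on $w$, because $y_0$ is not free in $F$. Suppose that the claim holds at $\nu$, that $P$ belongs to the current term $M$, and that the next message is $\mu=(v_a,k)$. Then $M=v_aA_1\cdots A_k$, so
\begin{equation}\label{stuck}
M^\theta=X_aA_1^\theta\cdots A_k^\theta\ \ \mbox{if } a\ge1,\qquad M^\theta=X_0\,w\,A_1^\theta\cdots A_k^\theta\ \ \mbox{if } a=0.
\end{equation}
If $\nu\mu$ is an inner node, then for the new value $A_i$ we take $\lambda z.\Arg_i(Pz)$ in the first case and $\lambda z.\Arg_{i+1}(Pz)$ in the second. If $P'$ belongs to $\rho(v_a)$ and the new names are $v_{a_1},\ldots,v_{a_k}$, then for the new current term we take $\lambda z.P'zX_{a_1}\cdots X_{a_k}$. These choices depend only on $\nu\mu$, and the claim follows.

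Now put $Q_\nu\equiv\lambda z.\Msg\,(Pz)$, where $P$ belongs to the current term at $\nu$. By (\ref{read}) and (\ref{stuck}), a) holds with $r_\mu\equiv r_{a,k}$ for $a\ge1$ and $r_\mu\equiv r_{0,k+1}$ for $a=0$. If a transcript has more than one message, then its first message has the form $(y_0,k)$. So b) holds with $W\equiv\lambda z.\Arg_1(F^\theta z)$.
\QED

\section{Term size and program-size complexity}

Proposition~\ref{entropy}, b) says that two codes can be joined. With dialogues we can prove that a code can also be cut in two.

\begin{lem}\label{cut}
There is a constant $c$ such that for every sufficiently large $n$ there is an integer $b\in[n/3,2n/3]$ with
\[ \Gamma(n)\le2n\cdot\Gamma(n-b+\ceil{c\log n})\cdot\Gamma(b). \]
\end{lem}
\prf Take a code of $\Gamma(n)$ programs of size at most $n$, with a decoder $F$. Each of its programs $p$ can be written as $C[u]$, with $\size{u}\le b$ and $\size{C}\le n-b$ for some integer $b\in[n/3,2n/3]$. Indeed, if $\size{p}\le2n/3$, take $u\equiv p$ and $b=\floor{2n/3}$. Otherwise, pass repeatedly to a largest immediate subprogram until a subprogram $u$ of size at most $2n/3$ is reached, and take $b=\size{u}$.

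One value of $b$ serves for at least $\Gamma(n)/n$ programs. Let $\PP$ contain one pair $(C,u)$ for each of them, and let $X$ be the trap for $\PP$. The last messages of these pairs are distinct, so the tree of transcripts has $\#\PP$ leaves.

Define numbers $\alpha(\nu)$ and $\beta(\nu)$, both equal to 1 at the leaves. At a Left node, $\alpha$ is the sum of its values at the children and $\beta$ is the maximum of its values at the children. At a Right node, $\alpha$ is the maximum and $\beta$ is the sum. Since $\sum_i\alpha_i\beta_i\le(\sum_i\alpha_i)\max_i\beta_i$, and symmetrically, there are at most $\alpha(\nu)\beta(\nu)$ leaves below $\nu$.

Below each node $\nu$ there are $\alpha(\nu)$ pairs whose terms $C[XI]$ form a separable family. This follows by induction from the leaves. At a Right node we keep the largest of the families obtained for the children. At a Left node we take their union, which is separable by Lemma~\ref{trap}, a) and Fact~\ref{basic}, c). In the same way there are $\beta(\nu)$ pairs whose programs $u$ form a separable family. Writing $\alpha,\beta$ for the values at the root, we get
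\[ \Gamma(n)/n\le\alpha\beta,\qquad\beta\le\Gamma(b). \]

It remains to bound $\alpha$. The term $XI$ may be enormous, so we replace it. Given $n-b$ and $j=\floor{\log\alpha}$, search for $2^j$ contexts $C$ of size at most $n-b$, a closed term $Y$, and a decoder for the family of the terms $C[Y]$. We have just shown that the search succeeds. As $j\le\log\Gamma(n)=O(n)$, the term found has $H(Y)=O(\log n)$. By Lemma~\ref{crude} it is convertible to a program of size at most $c\log n$. Putting this program in the holes gives a code, so $\alpha\le2^{j+1}\le2\Gamma(n-b+\ceil{c\log n})$.
\QED

\begin{prop}\label{rate}
{\rm a)} There is a constant $c_1$ such that, for every sufficiently large real $L$, the interval $[L,3L]$ contains an integer $n$ with $e(n)\le c_1\log n$.

{\rm b)} We have $e(n)=O(\log^2n)$.
\end{prop}
\prf By Lemma~\ref{cut} there is a constant $d>0$ such that, for every large $n$, there are integers $a,b\in[n/3,n-1]$ with $a+b\ge n$ and
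\[ e(n)\ge e(a)+e(b)-d\log n. \]
Put $f(n)=e(n)-2d\log n$. For $n\ge81$ we have $2\log a+2\log b\ge4\log(n/3)\ge3\log n$, and hence
\[ f(n)\ge f(a)+f(b). \]
Suppose that $L$ is large and $f$ is positive at all integers of $[L,3L]$. Choose $\varepsilon>0$ such that $f(n)\ge\varepsilon n$ at these integers. For $n>3L$ the numbers $a,b$ lie in $[L,n-1]$, so induction gives $f(n)\ge\varepsilon(a+b)\ge\varepsilon n$. This contradicts $e(n)=o(n)$, and a) follows with $c_1=2d$.

For b), let $n$ be large. Choose $a\in[n/4,3n/4]$ with $e(a)\le c_1\log a$, and put $b=n-a-c_0$. Then $1\le b\le3n/4$, and Proposition~\ref{entropy}, b) gives
\[ e(n)\le e(a)+e(b)+hc_0\le e(b)+O(\log n). \]
After $O(\log n)$ repetitions the argument of $e$ is bounded.
\QED

\begin{thm}\label{invariance}
In every combinatory language,
\[ H(x)-O(\log H(x))\le h\cdot\ell(x)\le H(x)+O(\log^2H(x)), \]
and
\[ hn-O(\log^2n)\le\log N(n)\le hn. \]
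\end{thm}
\prf We know that $N(n)\le\Gamma(n)\le2^{hn}$. A number $x$ is described by $n=\ell(x)$ and its position in an enumeration of the c.e.\ set $\{x'\mid\ell(x')\le n\}$. So $H(x)\le hn+O(\log n)$, and $n=O(H(x))$ by Lemma~\ref{crude}. This gives the lower bound on $h\cdot\ell(x)$.

Let $k=H(x)$. By Proposition~\ref{rate}, b) there is $n=k/h+O(\log^2k)$ with $\Gamma(n)\ge2^k$. Lemma~\ref{coding}, applied to $\Phi(z)\equiv\num{U(z)}$, gives $\ell(x)\le n+O(\log n)$, which is the upper bound. In particular, every $x\le2^j$ has $h\cdot\ell(x)\le j+O(\log^2j)$, and the lower bound on $N(n)$ follows.
\QED

\noindent{\bf Comment}. The choice of numerals as outputs is immaterial. B\"ohm, Dezani-Ciancaglini, Peretti and Ronchi Della Rocca \cite{bdpr} proved that {\it finitely many closed $\beta$-normal forms, no two of which are $\eta$-convertible, form a separable family}. Hence the number of different $\beta\eta$-normal forms of programs of size at most $n$ lies between $N(n)$ and $\Gamma(n)$. It too is $2^{hn-O(\log^2n)}$.

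\section{Asymptotic randomness}

We now enlarge a code by inserting one trap in each program. The factor $L/\log L$ in the next lemma is the information carried by the position of the trap. We also let the trap carry a label $t$, so that no room in its own description need be wasted. Recall that $T_2$ is the pairing term.

\begin{lem}\label{insertion}
There are a constant $L_0$ and an algorithm which, given a code $\CC$ and a decoder, produces a closed term $X$ with the following property. Suppose that $L\ge L_0$, that the programs of $\CC$ have size at most $L$, and that $\#\CC\ge2^{hL/2}$. If
\[ \ell\bigl(\lambda x.X(T_2\,x\,\num{t})\bigr)\le g \]
for $J$ different positive integers $t$, then
\[ \Gamma(L+g)\ge J\cdot\#\CC\cdot\frac{hL}{10\log L}\,. \]
\end{lem}
\prf Let $F$ be the decoder. First we simplify the programs of $\CC$. Order programs by size, and those of equal size lexicographically in prefix notation. This is a well-order, and $u'<u$ implies $C[u']<C[u]$. For $p\in\CC$, compute the transcripts of all decompositions $p\equiv C[u]$, and apply one of the following rules if possible.
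\begin{enumerate}
\item If $\size{u}\ge2$ and $\tau(C,u)$ has only one message, replace this occurrence of $u$ by a letter.
\item If $p\equiv C[u]\equiv C'[u']$, $\tau(C,u)=\tau(C',u')$ and $u'<u$, replace $p$ by $C[u']$.
\end{enumerate}
Repeat this, with the transcripts recomputed, until neither rule applies. Each rule makes $p$ smaller in the order, so the process stops. By Lemma~\ref{exchange} the answer of $Fp$ does not change. Thus we obtain, effectively, a code of the same cardinality, with the same decoder and no larger sizes. We again call it $\CC$.

Call a subprogram {\it compound} if its size is at least 2. For each $p\in\CC$ and each compound subprogram $u$ of $p$, choose one context with $p\equiv C[u]$; repeated occurrences of the same $u$ count once. Let $\PP$ be the set of the chosen pairs. The algorithm outputs the trap $X$ for $\PP$.

Secondly, we count $\PP$. A program with at most $\Delta$ different compound subprograms is specified by a list of $\Delta$ lines, each naming two letters or earlier lines, and a pointer to the result. So there are at most $(\Delta+q)^{2\Delta+1}$ such programs. For $\Delta=\floor{hL/(5\log L)}$ and large $L$, this number is at most $L\cdot2^{2hL/5}\le\#\CC/2$. Hence at least half of the programs of $\CC$ contribute more than $\Delta$ pairs, and
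\begin{equation}\label{many}
\#\PP\ge\#\CC\cdot\frac{hL}{10\log L}\,.
\end{equation}

Thirdly, the pairs of $\PP$ have distinct transcripts. Pairs from different programs have different last messages, and pairs from the same program have different transcripts because rule 2 does not apply. As rule 1 does not apply, each of these transcripts has more than one message.

Finally, for each of the $J$ numbers $t$ let $G_t$ be a program of size at most $g$ convertible to $\lambda x.X(T_2\,x\,\num{t})$. Consider the family of programs
\[ C[G_tu],\qquad(C,u)\in\PP, \]
with $t$ ranging over these numbers. They have size at most $L+g$, and $C[G_tu]=C[Xw]$ for the closed term $w\equiv T_2\,u\,\num{t}$. By Lemma~\ref{trap}, b), followed by the two projections, there are closed terms $W_1,W_2$ with
\[ W_1\,C[G_tu]=u,\qquad W_2\,C[G_tu]=\num{t}. \]
So there is a test which determines $t$. For fixed $t$, and for the members of the family whose pair lies below an inner node $\nu$, there is a test which determines the next message of $\tau(C,u)$. It is $Q_\nu$ at a Left node and $\lambda z.Q_\nu(W_1z)$ at a Right node. Each leaf belongs to one pair. By Fact~\ref{basic}, c) and induction from the leaves, the whole family is separable. It is therefore a code with $J\cdot\#\PP$ programs, and (\ref{many}) completes the proof.
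\QED

\begin{thm}\label{main}
The entropy $h$ of every combinatory language satisfies
\[ H(h[m])=m+O(\log m). \]
The same holds for the growth constant $\gamma=2^h=\lim_nN(n)^{1/n}$. In particular, both numbers are c.e.\ and asymptotically random.
\end{thm}
\prf Let $m$ be large and put $\kappa=H(h[m])$. We have $\kappa\le m+O(\log m)$, and we must prove $\kappa\ge m-O(\log m)$. Below, $L$ is any integer with
\begin{equation}\label{range}
2^m\le L\le2^m+m^4,
\end{equation}
and no implied constant depends on $m$ or $L$.

First we find a trap with a short description. Put $i_L=\floor{\log\Gamma(L)}$. The string $h[m]$ determines $m$ and a rational $\eta$ with $|h-\eta|\le2^{-m}$. By Proposition~\ref{rate}, b), $|i_L-\eta L|=O(m^2)$. So $L$ and $i_L$ can be computed from $h[m]$ and $O(\log m)$ further bits. Given $L$ and $i_L$, search for a code $\CC_L$ of $2^{i_L}$ programs of size at most $L$, with a decoder. Let $X_L$ be the term produced from them by Lemma~\ref{insertion}. Then
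\begin{equation}\label{cheap}
H(X_L)\le\kappa+O(\log m)\le2m,\qquad\#\CC_L\ge\Gamma(L)/2\ge2^{hL/2}.
\end{equation}

Secondly we write this trap in the language. By Proposition~\ref{rate}, a) there is an integer $n\in[3m/h,9m/h]$ with $e(n)=O(\log m)$. Put
\[ j=\floor{\log\Gamma(n)}=hn-O(\log m)\ge2m. \]
Define $\Phi$ as follows: if $z=z't$, where $z'\in\dom(U)$ and $U(z')$ codes a closed term $X$, then $\Phi(z)\equiv\lambda x.X(T_2\,x\,\num{t})$. Since $\dom(U)$ is prefix-free, $\Phi$ is a well-defined partial computable map. Let $c$ be its constant in Lemma~\ref{coding} and put $g=n+\ceil{c\log n}$. This number does not depend on $L$, and
\begin{equation}\label{price}
g=O(m),\qquad hg=j+O(\log m).
\end{equation}
Take for $z'$ a shortest description of $X_L$, and let $t$ range over the strings of length $j-H(X_L)$. Lemma~\ref{coding} shows that the hypothesis of Lemma~\ref{insertion} holds with $J=2^{j-H(X_L)}$.

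Thirdly we insert the trap. From Lemma~\ref{insertion}, (\ref{range}) and (\ref{cheap}) we get
\[ \log\Gamma(L+g)\ge\log\Gamma(L)+(j-\kappa)+m-O(\log m). \]
In view of (\ref{price}), this says that
\begin{equation}\label{drop}
e(L+g)\le e(L)+\kappa-m+O(\log m).
\end{equation}
The numbers $L=2^m+ig$, $0\le i<m^2$, all satisfy (\ref{range}). Adding (\ref{drop}) over them and using $e(2^m)=O(m^2)$, we obtain
\[ 0\le e(2^m+m^2g)\le O(m^2)+m^2\bigl(\kappa-m+O(\log m)\bigr). \]
Division by $m^2$ gives $\kappa\ge m-O(\log m)$.

The number $\gamma$ is c.e.\ because $h$ is. From $\gamma[m]$ we can compute $h=\log\gamma$ within $O(2^{-m})$, so $H(h[m])\le H(\gamma[m])+O(1)$. This gives the result for $\gamma$.
\QED

The following are standard consequences of such a complexity bound; for b) see also \cite{staiger,cstaiger}.

\begin{cor}\label{consequences}
Let $\alpha$ be the entropy or the growth constant of a combinatory language.

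{\rm a)} The number $\alpha$ is uncomputable, hence transcendental.

{\rm b)} It is normal in every integer base, and its irrationality exponent is $2$.

{\rm c)} There are a constant $c$ and an algorithm which, given $m\ge2$ and $\alpha[m+\ceil{c\log m}]$, decides which strings of length at most $m$ are in $\dom(U)$.
\end{cor}
\prf A computable real has $H(\alpha[m])=O(\log m)$, which gives a).

If $\alpha$ is not normal in base $b$, then for some block length the block frequencies of infinitely many prefixes stay away from the uniform distribution. Such a prefix of $k$ digits has a description of $(1-\varepsilon)k\log b$ bits, with $\varepsilon>0$ fixed, and determines $\alpha$ within $b^{-k}$. If $|\alpha-a/b|<b^{-2-\varepsilon}$ for infinitely many fractions $a/b$, then $(2+o(1))\log b$ bits determine $\alpha$ within $b^{-2-\varepsilon}$. Both cases contradict Theorem~\ref{main}, so b) holds.

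For c), let $\alpha_t$ be a computable increasing sequence of rationals with limit $\alpha$, and put $m'=m+\ceil{c\log m}$. As $\alpha$ is irrational, from $\alpha[m']$ we can find $t$ such that $\alpha_t$ exceeds the truncation of $\alpha$ to $m'$ digits. Suppose that $|z|\le m$ and $U(z)$ halts after exactly $t'>t$ steps. Then $\alpha_{t'}[m']=\alpha[m']$, so $H(\alpha[m'])\le m+O(\log m')$. For large $c$ this contradicts Theorem~\ref{main}. Hence it suffices to run $U$ for $t$ steps.
\QED

We return to Iota. Its programs are written in prefix notation, with 1 for application and 0 for $\iota$, so a program of size $n$ has $2n-1$ bits. Let $V$ be the self-delimiting Turing machine which outputs $x$ on the programs convertible to $\num{x}$. Its {\it natural complexity} \cite{cs} is $\nabla_V(x)=\min\{n\ge1\mid V(\bin(n))=x\}$.

\begin{example}\label{iota}
The zeta function
\[ Z(s)=\sum_{x\ge1}\nabla_V(x)^{-s} \]
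converges at a real $s$ iff $s\ge\sigma$, where $\sigma$ is a c.e.\ asymptotically random number and $1/2<\sigma<1$. The shortest Iota program for $x$ has $H(x)/\sigma+O(\log^2H(x))$ bits.
\end{example}
\prf Put $\sigma=h/2$. By Theorem~\ref{main} it is c.e.\ and asymptotically random, and the last assertion follows from Theorem~\ref{invariance}. We have $2^{2\ell(x)-1}\le\nabla_V(x)<2^{2\ell(x)}$. For $0<s<\sigma$ we get $Z(s)\ge N(n)2^{-2sn}\to\infty$. On the other hand, Proposition~\ref{entropy}, c), applied to shortest programs for finitely many numerals, gives $Z(\sigma)\le2^\sigma$.

Since $q=1$ we have $h\le2$. The six programs
\[ \iota,\quad\iota\iota,\quad\iota(\iota\iota),\quad\iota(\iota(\iota\iota)),\quad\iota(\iota(\iota(\iota\iota))),\quad\iota(\iota(\iota\iota))\,\iota \]
have sizes $1,2,3,4,5,5$. They are convertible to the distinct $\beta\eta$-normal forms $\iota$, $I$, $\lambda xy.y$, $K$, $S$, $\lambda y.\iota$, so they form a code by \cite{bdpr}. As $2^{-1}+2^{-2}+2^{-3}+2^{-4}+2\cdot2^{-5}=1$, Proposition~\ref{entropy}, c) gives $h\ge1$. Both bounds are strict because $h$ is irrational.
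\QED

\section{Open problems}

Theorem~\ref{main} leaves a gap of $O(\log m)$. Is the entropy of the $SK$-calculus, or of Iota, random? If it is, then its fractional part is an Omega number. If it is not, then it is a natural example of an asymptotically random number which is not random.

Can the error $O(\log^2)$ in Theorem~\ref{invariance} be lowered to $O(\log)$? Proposition~\ref{rate}, a) gives a logarithmic deficiency only at some size in each interval $[L,3L]$.

Our proofs cut a program at a closed subterm. Does Theorem~\ref{main} hold for closed $\lambda$-terms measured in Tromp's binary notation \cite{tromp}, where subterms may have free variables?

\end{document}
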